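# PAC-Learning with Class Noise from Annotators of Bounded Experience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study class noise that is produced by learners. Every label comes from a fresh annotator who has seen $k$ correctly labeled examples from the underlying distribution and is not told the label of the instance at hand. Such noise depends on the instance, the target and the distribution, and its rates can exceed 1/2. We prove that every concept class of VC-dimension $d$ has, for every $k\ge d+1$, an annotator from whose labels it is PAC-learnable to arbitrary accuracy under all distributions. The annotator itself errs with probability $O((d\log k)^4/k)$, which is optimal up to a factor polynomial in $d\log k$. For some classes, no annotator with $d-1$ examples permits any error below 1/2. We also determine the experience needed for each individual class to within one example, and show that the worst-case sample complexity grows as $(1/\epsilon)^{\Theta(d)}$.

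## 1 Introduction

Labels are often wrong because the person or program that supplied them formed an imperfect idea of the target concept from limited data. Errors of this kind are systematic, and averaging does not remove them. This paper asks whether a learner that sees only such labels can become arbitrarily more accurate than their source, in the distribution-free PAC model [20].

Jabbari, Holte and Zilles [15] proposed a framework in which the noise rate may depend on the instance, the target and the distribution. They motivated the last dependence by an expert who acquired his or her knowledge from that same distribution. Their own models of this kind copy the label of a random neighbor, and they fail for some classes of finite VC-dimension. The authors took their results as evidence that realistic noise admits no general distribution-free solution.

The general positive results that we know of assume that the noisy label of an instance is informative about the true label of that same instance. This holds for random, malicious and constant partition classification noise [1, 17, 19], for later work on instance-dependent noise [6], and for the separation condition of indirect supervision [21]. PAC-learning from a crowd [2] assumes that a fraction of the labelers is perfect. Boosting [18] needs correct labels and control over the weak learner's training distribution. The theory of weak-to-strong generalization [5] bounds a student's gain over its teacher under convexity or expansion assumptions [7, 16]. Closest in form to our setting are $k$-wise statistical queries [3, 10] and non-interactive one-bit protocols [8]. There the learner chooses the questions and knows which one each bit answers. Here it only receives a proposed label for a random instance.

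We model the expert as an *annotator*, a rule that labels an instance after seeing $k$ random, correctly labeled examples. Each label comes from an independently trained copy. An annotator knows almost nothing about a region of mass far below $1/k$, and we show that majority votes and Empirical Risk Minimization (ERM) cannot in general repair this. Nevertheless, for suitable annotators the target can be recovered on such regions as well. The learner needs no correct label and never sees the annotators' examples.

Our contributions are as follows.

*(i)* For every annotator that works by a positive semidefinite similarity, learning to arbitrary accuracy is possible exactly if the annotator beats a coin flip on the regions where concepts disagree (Theorem 2).

*(ii)* For every class of VC-dimension $d$, an annotator with $d+1$ examples suffices. The least sufficient experience of each class is characterized to within one example (Theorem 3).

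*(iii)* For every $k\ge d+1$, this can be achieved by an annotator that is itself a nearly optimal learner. This is our main result (Theorem 4).

*(iv)* In general $d-1$ examples do not suffice, and the exponent of $1/\epsilon$ in the sample complexity must be linear in $d$ (Theorem 5).

The annotators in *(ii)* and *(iii)* are constructed from the concept class. This is unavoidable (Proposition 1), which confirms the suggestion of [15] for annotators that ignore the class.

## 2 Preliminaries

A *concept* is a function $c:\mathcal X\to\{\pm1\}$. Throughout, $\mathcal C$ is a concept class of finite VC-dimension $d\ge1$. By Sauer's lemma it labels $n$ instances in at most $(n+1)^d$ ways. For a distribution $D$ over $\mathcal X$ we write
$$\langle f,g\rangle=E_{x\sim D}[f(x)g(x)],\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathrm{err}(c,c')=\Pr_{x\sim D}[c(x)\ne c'(x)].$$
For a tuple $S$ of instances, $S^c$ is $S$ labeled by $c$. We do not consider running time. If $\mathcal X$ is uncountable, we assume that all functions and choices below are measurable.

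**Definition 1.** [15] A *noise model* $\Phi$ specifies the probability $\Phi(c,D,x)$ that $x$ is labeled $+1$ when the target is $c$ and the distribution is $D$. The class $\mathcal C$ is *learnable w.r.t.* $\Phi$ if some learner, for all $c\in\mathcal C$, all $D$ and all $\epsilon,\delta\in(0,1/2)$, uses $\mathrm{poly}(1/\epsilon,1/\delta)$ independent noisy examples and returns, with probability at least $1-\delta$, some $a\in\mathcal C$ with $\mathrm{err}(a,c)\le\epsilon$.

The learner knows $\mathcal C$ and $\Phi$, but neither $c$ nor $D$. We write $F_c(x)=2\Phi(c,D,x)-1$ for the mean label, suppressing $D$. Two standard tools are needed.

**Lemma 1.** *Consider $n$ independent blocks of $b$ noisy examples. For $a,a'\in\mathcal C$, let $f_{a,a'}$ be a function of a block with values in $[-4,4]$ that depends on $a,a'$ only through their labels on the instances of the block. For $\mu\in(0,1]$, some $n=O((d\log(2db/\mu)+\log(1/\delta))/\mu^2)$ ensures that, with probability at least $1-\delta$, all empirical means of the $f_{a,a'}$ differ from their expectations by less than $\mu/2$.*

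This is the usual symmetrization bound, since the functions have at most $(2nb+1)^{2d}$ behaviors on $2n$ blocks.

**Lemma 2.** *Suppose that $\mathrm{err}(c,c')>2\epsilon$ under $D$, and that a learner with $m$ examples achieves error $\epsilon$ with probability $3/4$ for both targets. Then $m\ge 1/E|F_c-F_{c'}|$. If $|F_{c'}|\le1-\theta$, then also $m\ge\theta/(2\|F_c-F_{c'}\|^2)$.*

*Proof.* No output succeeds for both targets, so the two sample distributions have total variation distance at least $1/2$. For a single example this distance is $E|F_c-F_{c'}|/2$, which gives the first bound. The Kullback–Leibler divergence for a single example is at most the $\chi^2$-divergence $E[(F_c-F_{c'})^2/(1-F_{c'}^2)]$. Pinsker's inequality gives the second bound. □

For a function $\psi$ of one example, put $\partial\psi(z)=(\psi(z,+1)-\psi(z,-1))/2$. Since $\psi$ is affine in the label,
$$E_{z\sim D}[\psi(z,c(z))-\psi(z,c'(z))]=\langle c-c',\partial\psi\rangle.\tag{1}$$

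## 3 Class noise from bounded experience

### 3.1 Annotators

**Definition 2.** An *annotator with experience $k$* is a map $A:(\mathcal X\times\{\pm1\})^k\times\mathcal X\to[-1,1]$, whose value is the mean of a randomized answer in $\{\pm1\}$. Its noise model $\Phi_A$ is given by
$$F_c(x)=E_{S\sim D^k}[A(S^c,x)].$$
The *noise level* of $A$ is the supremum, over $c\in\mathcal C$ and $D$, of the probability of a wrong label. We say that $A$ *transmits* $\mathcal C$ if $\mathcal C$ is learnable w.r.t. $\Phi_A$.

Every learning algorithm run on $k$ examples is an annotator. For instance, copying the label of a random one of the $\lceil\omega k\rceil$ nearest examples is the sample version of the $\omega$-weight noise model of [15]. An annotator may ignore examples, and convex combinations of annotators are annotators. For $k\ge d\ge2$, every annotator has noise level $\Omega(d/k)$ [13].

### 3.2 Learning by simulating the annotator

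Although $F_c$ depends on the unknown $D$, the learner can simulate the noise under any candidate concept. It labels some of its own instances by the candidate and trains the annotator on them.

**Definition 3.** For $\epsilon\in(0,1]$, the *resolution* $r_A(\epsilon)$ is the infimum of $\min\{1,\|F_c-F_{c'}\|\}$ over all $D$ and all $c,c'\in\mathcal C$ with $\mathrm{err}(c,c')\ge\epsilon$. The *response* of $A$ to $c,c'$ under $D$ is
$$\Lambda_A(c,c')=\langle c-c',F_c-F_{c'}\rangle.$$

The response is linear in $A$. It is positive if changing the target moves the answers in the same direction on average.

**Theorem 1.** *Let $A$ be an annotator with experience $k$.*

*(a) $A$ transmits $\mathcal C$ iff $r_A(\epsilon)\ge1/\mathrm{poly}(1/\epsilon)$.*

*(b) Let $\mu\in(0,1]$. If, under every $D$, $\mathrm{err}(c,c')>\epsilon$ implies $\Lambda_A(c,c')\ge\mu$, then $O((k+1)(d\log(2d(k+1)/\mu)+\log(1/\delta))/\mu^2)$ examples suffice for error $\epsilon$ and confidence $1-\delta$.*

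*Proof.* (a) Necessity follows from Lemma 2, applied at accuracy $\epsilon/3$. For sufficiency, let a block consist of a noisy example $(x,y)$ and two $k$-tuples $S_1,S_2$ of instances whose noisy labels are discarded. Put
$$f_a=(A(S_1^a,x)-y)(A(S_2^a,x)-y).$$
For the target $c$, independence gives $Ef_a=E(F_a(x)-y)^2=\|F_a-F_c\|^2+Ef_c$. Apply Lemma 1 with $\mu=r_A(\epsilon)^2$. A minimizer $a$ of the empirical mean then has $\|F_a-F_c\|<r_A(\epsilon)$, so $\mathrm{err}(a,c)<\epsilon$.

(b) Use blocks $(x,y,S)$ and $f_{a,a'}=(a'(x)-a(x))(y-A(S^a,x))$, which has expectation $\langle a'-a,F_c-F_a\rangle$. Return an $a$ that minimizes the maximum over $a'$ of the empirical mean. On the event of Lemma 1, this maximum is below $\mu/2$ for $a=c$. If $\mathrm{err}(a,c)>\epsilon$, it exceeds $\mu/2$, as $a'=c$ shows. □

### 3.3 Two obstacles

First, the annotator has to depend on the class.

**Proposition 1.** *Let $\mathcal X$ be infinite. For every annotator $A$ there is a concept $c$ such that $A$ does not transmit $\{c,-c\}$.*

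*Proof.* Take disjoint sets $X_n$ of size $n$. Let $D$ be uniform on $X_n$, and choose $c$ uniformly at random on $X_n$. Flipping one value of $c$ changes $F_c(x)$ by at most $2k/n$, so $\mathrm{Var}\,F_c(x)\le k^2/n$ by the Efron–Stein inequality. As $F_{-c}(x)$ has the same distribution, some choice satisfies $\|F_c-F_{-c}\|^2\le4k^2/n$. Making this choice on every $X_n$ gives $r_A(1)=0$. □

Second, no choice of annotator reduces the problem to the classical case of noise rates below 1/2.

**Proposition 2.** *Let $\mathcal X$ be infinite, and let $\mathcal C$ consist of the concepts that differ from a constant in at most one point. If $A$ transmits $\mathcal C$, then for some target and distribution an instance of positive mass has noise rate above $1/2$, and the error of ERM does not tend to zero.*

*Proof.* Let $D$ be uniform on $n>4k/r_A(1)$ points. For one of the two constant concepts $c_0$ and one of these points $x$ we have $|F_{c_0}(x)|\ge r_A(1)/2>2k/n$. Let $c_1$ be $c_0$ flipped at $x$. Then $F_{c_0}(x)$ and $F_{c_1}(x)$ have the same nonzero sign. Take as target whichever of $c_0,c_1$ has the opposite sign at $x$. Its noise rate at $x$ exceeds $1/2$, and the other concept has strictly smaller expected disagreement with the noisy labels. So ERM has error at least $1/n$ with probability tending to one. □

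## 4 Annotators that transmit a concept class

### 4.1 Weak annotators suffice

A natural way to label an instance is to recall an example and to trust its label to the extent that the two are similar. The notion of similarity may itself be formed from experience.

**Definition 4.** A *similarity annotator with $j$ landmarks* has experience $j+1$. It ignores the labels of its first $j$ instances $U$, and given its last example $(z,y)$ it answers with mean $K_U(x,z)\,y$. Here each $K_U:\mathcal X^2\to[-1,1]$ is a symmetric positive semidefinite kernel.

For example, the annotator may partition $\mathcal X$ in any way that depends on $U$, copy $y$ if $x$ and $z$ share a cell, and flip a coin otherwise. With $K_Ug(x)=E_{z\sim D}[K_U(x,z)g(z)]$ and $g=c-c'$ we have
$$\Lambda_A(c,c')=E_U\langle g,K_Ug\rangle,\tag{2}$$
and the integrand is nonnegative for every $U$.

**Definition 5.** A pair $(c,D)$ with $c\in\mathcal C$ is *contested* if some $c'\in\mathcal C$ has $\mathrm{err}(c,c')=1$ under $D$. The *edge* of an annotator is the infimum of $\langle c,F_c\rangle$ over contested pairs.

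An edge of $\alpha$ means that labels are correct with probability at least $(1+\alpha)/2$ on contested pairs.

**Theorem 2.** *A similarity annotator $A$ with $j$ landmarks transmits $\mathcal C$ iff its edge $\alpha$ is positive. For all $D$ and all $c,c'\in\mathcal C$,*
$$\Lambda_A(c,c')\ge4\alpha\,\mathrm{err}(c,c')^{j+2}.$$

*Proof.* Let $X'=\{x:c(x)\ne c'(x)\}$ have mass $\epsilon>0$, and let $D'$ be $D$ conditioned on $X'$. Then $(c,D')$ is contested. Since $g=2c\cdot1_{X'}$, every $U$ satisfies
$$\langle g,K_Ug\rangle_D=4\epsilon^2\langle c,K_Uc\rangle_{D'}\ge0.$$
In (2), keep only the tuples $U$ that lie entirely in $X'$. They have probability $\epsilon^j$ and conditional distribution $(D')^j$. This proves the inequality, and Theorem 1(b) gives transmission if $\alpha>0$.

Conversely, the Cauchy–Schwarz inequality for $K_U$ gives $(K_Uc(x))^2\le K_U(x,x)\langle c,K_Uc\rangle$. By Jensen's inequality, $\|F_c\|^2\le\langle c,F_c\rangle$. For a contested pair $F_{c'}=-F_c$. Hence $r_A(1)\le2\sqrt\alpha$, and Theorem 1(a) applies. □

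If such an annotator occasionally sees the true label, the obstacle of Proposition 1 disappears and no edge is needed.

**Proposition 3.** *Let $A$ be any similarity annotator and $\lambda\in[0,1)$. Suppose each label is supplied by $A$ with probability $\lambda$ and is correct otherwise. Every class of finite VC-dimension is learnable w.r.t. this noise model.*

*Proof.* The proof of Theorem 1(b) applies with $A(S^a,x)$ replaced by $(1-\lambda)a(x)+\lambda A(S^a,x)$. By (2), the response is at least $4(1-\lambda)\,\mathrm{err}(c,c')$. □

With a Gaussian kernel this is a smooth relative of the distance noise model of [15], and its noise rates can be arbitrarily close to $\lambda$. From here on we return to Definition 2.

### 4.2 How much experience is needed

**Definition 6.** Let $\kappa(\mathcal C)$ be the least experience of an annotator that transmits $\mathcal C$. The *landmark number* $\ell(\mathcal C)$ is the least $j$ for which there are $\xi>0$ and finitely many maps $s_1,\dots,s_M:\mathcal X^j\times\mathcal X\to[-1,1]$ such that every contested pair $(c,D)$ satisfies
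$$E_{U\sim D^j}\max_i|\langle c,s_i(U,\cdot)\rangle|\ge\xi.\tag{3}$$

The landmark number does not refer to noise. It counts the unlabeled instances needed to write down a bounded list of functions, one of which is correlated with the target.

**Theorem 3.** *Every class $\mathcal C$ of VC-dimension $d$ satisfies*
$$\ell(\mathcal C)\le\kappa(\mathcal C)\le\ell(\mathcal C)+1\le d+1.$$
*Moreover, some annotator $A_0$ with experience $d+1$ has $\Lambda_{A_0}(c,c')\ge(\mathrm{err}(c,c')/8)^{d+2}$ for all $D$ and all $c,c'\in\mathcal C$.*

*Proof.* Given maps as in (3), the kernel $K_U(x,z)=\frac1M\sum_is_i(U,x)s_i(U,z)$ defines a similarity annotator with edge at least $\xi^2/M$. By Theorem 2, $\kappa\le\ell+1$.

Next we show $\ell\le d$. For each $T=(x_0,\dots,x_d)$, fix a pattern $v(T)\in\{\pm1\}^{d+1}$ that no concept of $\mathcal C$ realizes on $T$. For $0\le i\le d$ and $y=(y_0,\dots,y_{i-1})\in\{\pm1\}^i$ define
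$$s_{i,y}(U,z)=v_i(T)\cdot1[v_l(T)=y_l\text{ for all }l<i],$$
where $T$ is $U\in\mathcal X^d$ with $z$ inserted at position $i$. There are $M=2^{d+1}-1$ such maps. Every $c\in\mathcal C$ satisfies $\prod_i(1+v_i(T)c(x_i))=0$. Telescoping this product gives
$$-1=\sum_{i=0}^d v_i(T)c(x_i)\prod_{l<i}(1+v_l(T)c(x_l))=\sum_{i=0}^d2^i\,c(x_i)\,s_{i,y^{(i)}}(T^{-i},x_i).$$
Here $T^{-i}$ omits $x_i$, and $y^{(i)}=(c(x_0),\dots,c(x_{i-1}))$ does not depend on $x_i$. Take expectations over $T\sim D^{d+1}$, integrating over $x_i$ first in the $i$th term. Since $\sum_i2^i=M$, we obtain (3) with $\xi=1/M$. The resulting annotator $A_0$ has edge at least $M^{-3}\ge8^{-(d+1)}$, and Theorem 2 gives the bound on its response.

Finally, let $A$ transmit $\mathcal C$ with experience $k$. By Lemma 2 there is $\xi_0>0$ such that $E|F_c-F_{c'}|\ge\xi_0$ whenever $\mathrm{err}(c,c')=1$. In particular $k\ge1$. We use a hybrid argument, in the spirit of [3].

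Let $U\in\mathcal X^k$ consist of the query instance $x$ and $k-1$ further instances. For $1\le i\le k$ and $y\in\{\pm1\}^{k-1}$, label these further instances by $y$ and let $\psi$ be the value of $A$ at $x$, as a function of an example inserted at position $i$. Put $s_{i,y}(U,\cdot)=\partial\psi$. Change the labels of the experience from $c$ to $c'$ one position at a time, and apply (1) with $c-c'=2c$. This gives
$$\xi_0\le E|F_c-F_{c'}|\le2k\,E_U\max_{i,y}|\langle c,s_{i,y}(U,\cdot)\rangle|.$$
Hence $\ell\le k$. □

That $O(d)$ examples suffice to beat a coin flip is classical [14]. Theorem 3 shows that so weak a source of labels can support arbitrary accuracy.

### 4.3 Transmission at a nearly optimal noise level

The annotator $A_0$ makes many mistakes. Mixing it with an accurate annotator does not settle the matter, because the learner cannot tell which of the two answered. On regions of mass far below $1/k$, the response of the accurate annotator may be negative and cancel the very small response of $A_0$. We therefore construct an accurate annotator whose response is never negative.

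**Theorem 4.** *For every class $\mathcal C$ of VC-dimension $d$ and every $k\ge d+1$, there is an annotator $A$ with experience $k$ and noise level $O((d\log k)^4/k)$ such that, for all $D$ and all $c,c'\in\mathcal C$,*
$$\Lambda_A(c,c')\ge\frac1k\left(\frac{\mathrm{err}(c,c')}8\right)^{d+2}.$$
*Hence $\mathcal C$ is learnable w.r.t. $\Phi_A$ from $k^{O(1)}(8/\epsilon)^{2d+4}\log(1/(\epsilon\delta))$ examples. All implied constants are absolute.*

An ideal annotator would choose a concept with probability exponentially decreasing in its true error. By convexity, its response is nonnegative. We imitate it with $k$ examples, and cancel the defect of the imitation by a similarity annotator built for this purpose.

Two of these ideas come from mechanism design: sampling from exponential weights of unknown means in order to preserve monotonicity [9], and repairing approximate monotonicity by a small monotone admixture [12]. The difficulty here is that the sample size is bounded, while $c-c'$ ranges over an infinite-dimensional space and may be arbitrarily small.

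We use the parameters
$$N=k^d,\quad L=\lceil22\ln N\rceil,\quad\eta=e^{-L},\quad n=\Big\lfloor\frac k{103L}\Big\rfloor,\quad\beta=\frac n{2400L^2},\quad\tau=\frac{4L}\beta.$$
If $\beta<1$, then $k=O(L^3)$, the bound on the noise level is trivial, and $A_0$ proves the theorem. So assume $\beta\ge1$. Then $N\ge k\ge10^5$ and $\sqrt\eta\le N^{-11}$.

Let $H$ be a set of at most $N$ concepts, and let $p\in[0,1]^H$ list their errors. Define
$$Z(p)=\eta+\sum_{h\in H}e^{-\beta p_h},\qquad G_h(p)=e^{-\beta p_h}/Z(p).$$
The remaining probability $\eta/Z(p)$ goes to a symbol $\bot$. We write $\bar p$ for the vector with entries $\min\{p_h,\tau\}$. A vector $u\in\mathbb R^H$ *fits* $p$ if $\|u-\bar p\|_\infty\le1/\beta$.

**Lemma 3.** *There is a procedure that receives an advice vector $u$ and $100Ln$ correctly labeled random examples, and outputs an element of $H\cup\{\bot\}$. The probability $P_h(u,p)$ that it outputs $h$ depends only on $u$ and $p$. The vector $\rho(u,p)=P(u,p)-G(p)\in\mathbb R^H$ is defined for all $p\in[0,1]^H$ and satisfies:*

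*(a) $\|\rho(u,p)\|_1\le\eta$ if $u$ fits $p$, and $\|\rho(u,p)\|_1\le2$ always;*

*(b) $|\partial^2\rho_{h'}/\partial p_h^2|\le3k^2$ for all $h,h'\in H$.*

*Proof.* Put $\gamma=\beta/n=1/(2400L^2)$, $W_h=e^{-\beta u_h}$, $W_\bot=\eta$ and $W=W_\bot+\sum_hW_h$. The procedure runs up to $50L$ rounds. Each round proposes an element with probability proportional to its weight. A proposed $\bot$ is accepted with probability $1/8$. For a proposed $h$, draw $J\sim\mathrm{Poisson}(n)$ and reject if $J>2n$. Otherwise count the mistakes $Y$ of $h$ on $J$ fresh examples, and accept with probability
$$\min\{1,(1-\gamma)^Y/(8W_h)\}.$$
The output is the first accepted element, or $\bot$ if there is none.

No example is used twice. So the mistakes may be replaced by independent arrays of at most $k$ Bernoulli$(p_h)$ variables, one array for each $h$. This defines $P$ on $[0,1]^H$. The mean of a $[0,1]$-valued function of at most $k$ Bernoulli$(p_h)$ variables has second derivative at most $2k^2$ in absolute value. Direct differentiation bounds that of $G_{h'}$ by $\beta^2\le k^2$. This proves (b).

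For (a), the bound 2 is immediate, so let $u$ fit $p$. Without the cap on $J$, the count $Y$ is Poisson$(np_h)$ and $E(1-\gamma)^Y=e^{-\beta p_h}$. The cap applies with probability at most $e^{-n/3}\le\eta^4$. The ratio in the acceptance rule exceeds 1 only if $\gamma Y<\beta u_h-2$, which implies $Y<n\bar p_h-1/\gamma$. Now $Y$ dominates a Poisson variable of mean $n\bar p_h\le4L/\gamma$. By the Poisson lower tail bound, this event has probability at most $e^{-1/(8L\gamma)}\le\eta^4$.

Hence a round proposes and accepts $h$ with probability $(e^{-\beta p_h}-b_h)/(8W)$, where $0\le b_h\le2\eta^4$. For $\bot$ this probability is $\eta/(8W)$. Since $Z\ge\eta$, the distribution of an accepted element is within $2\sum_hb_h/Z\le4N\eta^3$ of the ideal one in $\ell_1$. Also $W\le e(Z+N\eta^4)\le3Z$, so each round accepts with probability at least $1/25$. All rounds fail with probability at most $\eta^2$. Thus $\|\rho\|_1\le4N\eta^3+2\eta^2\le\eta$. □

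We now define an annotator $B$. It splits off three groups $U_0,U_1,S$ of $n$ examples each, and ignores the labels of $U_0$ and $U_1$.

1. It forms $H\subseteq\mathcal C$ by choosing one concept for each labeling that $\mathcal C$ induces on $U_0$.
2. For each $a\in\mathcal C$ it forms the vector whose entry at $h\in H$ is the fraction of $U_1$ on which $h\ne a$, truncated at $\tau$. Let $\mathcal E$ be the set of these vectors.
3. It computes the empirical errors of $H$ on the labeled group $S$, truncated at $\tau$. The *advice* $u$ is a nearest member of $\mathcal E$ in the maximum norm, with ties broken by a fixed rule.
4. It runs the procedure of Lemma 3 on fresh examples. It answers $h(x)$ if the output is $h$, and flips a coin if the output is $\bot$.

By Sauer's lemma, $|H|,|\mathcal E|\le N$. At most $103Ln\le k$ examples are used.

For the next two lemmas fix $D$ and $c,c'\in\mathcal C$, and put $g=c-c'$. Given $U_0$, let $p$ and $p'$ be the error vectors of $H$ with respect to $c$ and $c'$, and put $\Delta=\|p-p'\|_\infty$. Let $S_i$ be $S$ with its first $i$ instances labeled by $c'$ and the others by $c$, and let $u(S_i)$ be the resulting advice.

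**Lemma 4.** *Fix $U_0$ and $0\le i\le n$, and suppose $\Delta\le\sqrt\eta$. With probability at least $1-\eta$ over $U_1$ and $S$, the following holds. The advice computed from $S_i$, or from any sample that differs from $S_i$ in one example, fits every $w\in[0,1]^H$ with $\|w-p\|_\infty\le2\sqrt\eta$.*

*Proof.* Put $t=1/(10\beta)$, so that $\sqrt\eta\le1/n\le t/2$ and $t\le\tau$. Consider an average of $n$ independent Bernoulli variables and its expectation, both truncated at $\tau$. They differ by more than $t$ with probability at most $2e^{-nt^2/(3\tau)}=2\eta^2$. If the expectation is at most $\tau$, this is Bernstein's inequality. Otherwise only the lower tail matters, and we may decrease the means until the expectation equals $\tau$.

Apply this to every $h\in H$, on $U_1^c$ and on $S_i$. The expected error of $h$ on $S_i$ lies between $p_h$ and $p'_h$. So, except with probability $4N\eta^2\le\eta$, two things hold. The set $\mathcal E$ has a member within $t$ of $\bar p$, and the vector computed in step 3 is within $t+\sqrt\eta+1/n\le2t$ of $\bar p$, even after one example is changed. The advice is then within $3t$ of that vector, and hence within $6t\le1/\beta$ of $\bar w$. □

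Next we list the functions through which a single label can influence the advice. For $a,a'\in\mathcal C$, $1\le i\le n$ and $u\in\mathcal E$, label the instances of $S$ before position $i$ by $a'$ and those after it by $a$. Let $\psi(z,y)$ be the indicator that the advice equals $u$ when the $i$th example is $(z,y)$. Let $\mathcal T$ consist of $H$ and all the functions $\partial\psi$ obtained in this way.

The set $\mathcal T$ depends only on the *instances* in $U_0,U_1,S$. Its members take values in $[-1,1]$, and $|\mathcal T|\le N+nN^3\le kN^3$. Put $\Gamma=\max_{s\in\mathcal T}|\langle g,s\rangle|$.

**Lemma 5.** $\Lambda_B(c,c')\ge-E[\Gamma^2]/(k^2N^3)$.

*Proof.* Condition on $U_0$ throughout, and put $\sigma^2=E[\Gamma^2\mid U_0]$. Since $\langle g,h\rangle=2(p'_h-p_h)$ and $H\subseteq\mathcal T$, we have $2\Delta\le\sigma$. Let $R=E\rho(u(S_0),p)$ and $R'=E\rho(u(S_n),p')$. The conditional response of $B$ is
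$$\sum_h2(p'_h-p_h)(G_h(p)-G_h(p'))+\sum_h2(p'_h-p_h)(R_h-R'_h).$$
The first sum is nonnegative, because $-G$ is the gradient of the convex function $\beta^{-1}\ln Z$. The second is at least $-\sigma\|R-R'\|_1$. As $3k^2N^2\sqrt\eta\le1/(k^2N^3)$, it suffices to prove
$$\|R-R'\|_1\le3k^2N^2\sqrt\eta\,\sigma.\tag{4}$$

Suppose first that $\Delta>\sqrt\eta$. Lemma 4 for the pairs $(c,c)$ and $(c',c')$, together with Lemma 3(a), gives $\|R\|_1,\|R'\|_1\le3\eta$. So $\|R-R'\|_1\le6\sqrt\eta\,\Delta\le3\sqrt\eta\,\sigma$.

Now let $\Delta\le\sqrt\eta$. Put $\varphi(w)=E\rho(u(S_0),w)$, so that
$$R-R'=\big(\varphi(p)-\varphi(p')\big)+\sum_{i=1}^nE\big[\rho(u(S_{i-1}),p')-\rho(u(S_i),p')\big].\tag{5}$$
By Lemmas 3(a) and 4, $\|\varphi(w)\|_1\le3\eta$ for all $w\in[0,1]^H$ within $2\sqrt\eta$ of $p$. From any point of the segment between $p$ and $p'$, take a step of length $\sqrt\eta$ in coordinate $h$, in a direction that stays in $[0,1]$. Taylor's formula and Lemma 3(b) give
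$$|\partial\varphi_{h'}/\partial w_h|\le6\eta/\sqrt\eta+\tfrac32k^2\sqrt\eta\le3k^2\sqrt\eta$$
on the segment. So the first term of (5) has $\ell_1$-norm at most $3k^2N^2\sqrt\eta\,\Delta\le\frac32k^2N^2\sqrt\eta\,\sigma$.

In the $i$th summand of (5), integrate over the $i$th instance first. By (1), the summand equals
$$E\sum_{u\in\mathcal E}\langle g,s_{i,u}\rangle\,\rho(u,p'),$$
where $s_{i,u}\in\mathcal T$ is the function obtained from $a=c$ and $a'=c'$. If $s_{i,u}$ is not identically zero, then $u$ is the advice for some sample that differs from $S_i$ in at most one example. On the event of Lemma 4, every such $u$ fits $p'$. Let $I$ be the indicator that this event fails. By Lemma 3(a) and the Cauchy–Schwarz inequality, the summand has $\ell_1$-norm at most
$$N\,E[(\eta+2I)\Gamma]\le3N\sqrt\eta\,\sigma.$$
The $n$ summands contribute at most $3kN\sqrt\eta\,\sigma$ in total, and (4) follows. □

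*Proof of Theorem 4.* Let $A_1$ be the similarity annotator with the $3n$ landmarks $(U_0,U_1,S)$ and the kernel $|\mathcal T|^{-1}\sum_{s\in\mathcal T}s(x)s(z)$. By (2), $\Lambda_{A_1}(c,c')\ge E[\Gamma^2]/(kN^3)$. Define
$$A=(1-2/k)\,B+A_1/k+A_0/k.$$
By Lemma 5, the first two terms together have nonnegative response. So $\Lambda_A\ge\Lambda_{A_0}/k$. Theorem 3 gives the claimed response, and Theorem 1(b) gives the sample bound.

It remains to bound the noise level. For $n\ge8/\epsilon$, the probability that some concept of error above $\epsilon$ agrees with the target on $n$ random instances is at most $2(2n+1)^d2^{-\epsilon n/2}$ [4]. For $\epsilon=1/\beta$ this is at most $\eta$. Outside this event, some $h\in H$ has $p_h\le1/\beta$, so $Z(p)\ge1/3$. The ideal distribution then gives mass at most $3(N+1)\eta$ to $\bot$ and the concepts of error above $L/\beta$. Since $\|R\|_1\le3\eta$, the noise level of $A$ is at most
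$$2/k+L/\beta+(3N+7)\eta=O(L^4/k).\qquad\square$$

## 5 Lower bounds

We show that the experience $d+1$ is optimal to within one example, and that an exponent linear in $d$ cannot be avoided. Subspaces over finite fields were used in [10] to separate the levels of the $k$-wise query hierarchy. We combine them with the following Ramsey theorem of Graham, Leeb and Rothschild [11]. For every prime $q$, every $d$ and every finite number of colors, there is an $n$ such that each coloring of the $d$-dimensional subspaces of $\mathbb F_q^n$ is constant on those inside some $2d$-dimensional subspace.

**Theorem 5.** *For every $d\ge1$ there is a class of VC-dimension $d$ over a countable input space such that the following holds for every annotator $A$ with experience $k$, at confidence $3/4$.*

*(a) If $k<d$, no number of examples suffices for any error $\epsilon<1/2$.*

*(b) If $k\ge d$ and $\epsilon\le1/(3k)$, at least $\frac14(3k\epsilon)^{-(d+1)}$ examples are needed. If moreover $|A|\le1-\theta$, at least $\frac\theta{16}(3k\epsilon)^{-(2d+1)}$ are needed.*

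*Proof.* Let $\mathcal X$ be the disjoint union of all spaces $\mathbb F_q^n$ with $q$ prime, together with an extra point $o$. A concept is $+1$ on a $d$-dimensional linear subspace of one of these spaces and $-1$ elsewhere. A shattered set of two or more points lies in one such subspace, and none of its points is in the span of the others. So it has at most $d$ points. Any $d$ independent vectors of $\mathbb F_q^{2d}$ are shattered. Hence the VC-dimension is $d$.

Fix a prime $q$, $\zeta>0$ and $t\in(0,1]$. For a $d$-dimensional subspace $V\subseteq\mathbb F_q^n$, let $M_V$ be its basis matrix in reduced row echelon form, and put $oM_V=o$. Color $V$ by the table of the integers
$$\big\lfloor A\big(((a_1M_V,y_1),\dots,(a_kM_V,y_k)),\,a_0M_V\big)/\zeta\big\rfloor,$$
indexed by $a_0,\dots,a_k\in\mathbb F_q^d\cup\{o\}$ and $y\in\{\pm1\}^k$. The number of possible colors does not depend on $n$. So for some $n$ there is a monochromatic subspace of dimension $2d$. Let $M$ be its basis matrix in reduced row echelon form.

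For each $d\times d$ matrix $Q$, the matrix $[I\;Q]M$ is again in reduced row echelon form. Its row space $V_Q$ therefore satisfies $aM_{V_Q}=(a,aQ)M$, and all the $V_Q$ have the same color.

Let $c$ and $c'$ be the concepts given by $V_0$ and $V_I$. For $a\in\mathbb F_q^d\setminus\{0\}$ put $x(a,+1)=(a,0)M$ and $x(a,-1)=(a,a)M$. Then $c(x(a,\sigma))=\sigma=-c'(x(a,\sigma))$. Let $D$ give mass $1-t$ to $o$ and spread mass $t$ uniformly over the points $x(a,\sigma)$. Thus $\mathrm{err}(c,c')=t$.

Fix a query $x_0$ in the support of $D$. Condition on which instances of the experience equal $o$, and on the vectors $a_i$ of the others. Suppose that these vectors, together with that of $x_0$ if $x_0\ne o$, are linearly independent. For every choice of the signs $\sigma_i$, there is then a $Q$ with $a_iQ=0$ when $\sigma_i=+1$ and $a_iQ=a_i$ when $\sigma_i=-1$. All instances involved, including $x_0$, thus have the form $a_iM_{V_Q}$. So the value of $A$ lies in an interval of length $\zeta$ that is determined by the $a_i$ and the labels alone. Under either target, the labels of the instances other than $o$ are uniformly distributed, and $o$ is labeled $-1$. The two conditional means of $A$ therefore differ by at most $\zeta$.

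If there are at most $d$ vectors, they are dependent with probability at most $d/q$. Let $\pi(x_0)$ be the probability that there are more than $d$. We conclude that
$$|F_c(x_0)-F_{c'}(x_0)|\le\zeta+2d/q+2\pi(x_0),$$
where $\zeta+2d/q$ can be made arbitrarily small.

If $k<d$, then $\pi=0$, and Lemma 2 with $t=1$ proves (a). For (b), take $t=3\epsilon$. We have $\pi(o)\le(kt)^{d+1}$, and $\pi(x_0)\le(kt)^d$ for $x_0\ne o$. Up to arbitrarily small terms, this gives
$$E|F_c-F_{c'}|\le4(kt)^{d+1},\qquad\|F_c-F_{c'}\|^2\le8(kt)^{2d+1}.$$
Lemma 2 proves both bounds. □

The condition $|A|\le1-\theta$ holds whenever the annotator's answers are also subject to random classification noise of rate $\theta/2$. Such noise only multiplies the response in Theorem 4 by $1-\theta$. For these annotators, the optimal worst-case exponent of $1/\epsilon$ thus lies between $2d+1$ and $2d+4$.

## 6 Conclusions

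When class noise comes from bounded experience, the accuracy of the annotators does not limit the accuracy of the learner. No single annotator serves all classes, and ERM is not enough. But every class of finite VC-dimension has a nearly optimal annotator from whose labels it is learnable under all distributions.

Our learners need to know the annotator's rule, and they need independently trained annotators. We have not shown that standard algorithms, such as maximum margin classifiers, transmit their classes. It also remains open whether the worst-case threshold is $d$ or $d+1$, and whether transmission is compatible with a noise level of $O(d/k)$.
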